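# A short proof of the risk bound for linear wavelet estimation in mixtures under quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau bounded the mean integrated squared error of a linear wavelet estimator of a mixture component on $[0,1]$, or of one of its derivatives, from pairwise positive quadrant dependent observations with known mixing weights. Under regularity and boundary conditions on the components and a summability condition on the covariances, the rate over a Besov ball is that of the independent case. We give a shorter proof. The integrated variance is written in terms of one kernel, which Hoeffding's identity controls uniformly in the resolution level. Chesneau's additional hypothesis that the pairs of observations have bounded joint densities is not needed.

## 1. Introduction

Let $X_1,\dots,X_n$ be random variables with values in $[0,1]$, where $X_i$ has density

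$$h_i(x)=\sum_{d=1}^m w_d(i)f_d(x).$$

The weights $w_d(i)$ are known, positive, and sum to one over $d$. The densities $f_1,\dots,f_m$ are unknown. Given $\nu\in\{1,\dots,m\}$ and an integer $r\ge0$, the target is $f_\nu^{(r)}$. The observations are pairwise positive quadrant dependent (PPQD) in the sense of Lehmann [7].

For independent data, this model was studied by Maiboroda [9]. Wavelet estimators were introduced by Pokhyl'ko [11] for $f_\nu$ and by Prakasa Rao [12] for its derivatives. Chesneau [2, Theorem 4.1] showed that, under the conditions recalled in Section 2, the linear estimator keeps its rate for the mean integrated squared error (MISE) when the data are PPQD.

The only earlier proof we know is the one in [2], which treats each empirical coefficient separately. After a variance estimate, it bounds every covariance twice, once through the joint density of the pair and once through Newman's inequality [10]. It then cuts the sum over pairs at an index determined by the resolution level and estimates the two parts separately. This scheme is standard for dependent data; see [6], [14] and [8].

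Here we sum over the coefficients first. This produces a single kernel supported near the diagonal, to which we apply an inequality that does not involve the resolution level (Proposition 5.1). Its proof uses only Hoeffding's identity, applied to the kernel or, if the kernel is narrow, to a wider bump above it. One use of the Cauchy–Schwarz inequality then bounds the whole sum over pairs. The estimates for individual coefficients, the cut and the joint densities all disappear. We obtain the full theorem of [2], for the same estimator, with one hypothesis fewer.

Several ingredients are borrowed. Hoeffding's identity can be found in [7], its version for products of functions in [10], and its version for functions of two variables in [13]; we reprove what we use. The trade-off between $\delta$ and $\delta^{-2}\operatorname{Cov}(X,Y)$ is the one behind the cube-root bounds for covariances of indicators in [1] and [16]. Bounds on the integrated variance that avoid joint densities are known for $\beta$-mixing and $\beta$-dependent sequences [15], [5], [4], where summing over the basis plays a similar role. The treatment of the bias is the usual one, as in [12] and [2].

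Section 2 lists the hypotheses and Section 3 the facts needed about wavelets. The theorem is stated in Section 4 and proved in Section 5.

## 2. Assumptions

The constants $C_*$ and $C_0$ below do not depend on $n$.

**Assumption on $f_1,\dots,f_m$.** Each $f_d$ is $r$ times differentiable on $[0,1]$, with

$$\sup_{x\in[0,1]}|f_d^{(r)}(x)|\le C_*,\qquad f_d^{(q)}(0)=f_d^{(q)}(1)=0\quad(0\le q<r).\tag{2.1}$$

Taylor's formula at $0$ gives $f_d\le C_*$, and hence $h_i\le C_*$.

**Assumption on the weights.** The matrix $\Gamma_n=\big(n^{-1}\sum_{i=1}^n w_d(i)w_e(i)\big)_{1\le d,e\le m}$ is invertible. Put

$$a_i=\sum_{d=1}^m(\Gamma_n^{-1})_{\nu,d}\,w_d(i),\qquad z_n=\frac1n\sum_{i=1}^n a_i^2,$$

and suppose that $z_n\le n$. By Cramer's rule, $a_i$ is the number $a_\nu(i)$ of [2]. Since $n^{-1}\sum_i a_iw_e(i)=(\Gamma_n^{-1}\Gamma_n)_{\nu,e}$, we have

$$\frac1n\sum_{i=1}^n a_ih_i=f_\nu.\tag{2.2}$$

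**Assumptions on $X_1,\dots,X_n$.** Each pair is positive quadrant dependent: for $i\ne\ell$ and $x,y\in[0,1]$,

$$\mathbb P(X_i>x,\,X_\ell>y)\ge\mathbb P(X_i>x)\,\mathbb P(X_\ell>y).$$

The covariances satisfy

$$\sum_{1\le\ell<i\le n}i^3\,|a_ia_\ell|\operatorname{Cov}(X_i,X_\ell)\le C_0\,nz_n.\tag{2.3}$$

All these conditions are assumed in [2]. That paper also requires each pair $(X_i,X_\ell)$, $i\neq\ell$, to have a density $h_{i,\ell}$ with $|h_{i,\ell}(x,y)-h_i(x)h_\ell(y)|$ uniformly bounded. We do not assume that such densities exist.

## 3. Wavelets and Besov balls

As in [2], we use the wavelets on $[0,1]$ of Cohen, Daubechies and Vial [3], built from a compactly supported scaling function $\phi\in C^{r+1}$. There is an integer $\eta\ge1$ such that, for each $j_0\ge\eta$, the functions $\phi_{j_0,k}$ ($0\le k<2^{j_0}$) and $\psi_{j,k}$ ($j\ge j_0$, $0\le k<2^j$) form an orthonormal basis of $\mathbb L^2([0,1])$.

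In the interior, $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$. The edge functions are restrictions to $[0,1]$ of finite linear combinations of such translates, with coefficients independent of $j$. Consequently there is a constant $L\ge1$ such that, at every level $j\ge\eta$:

- $\phi_{j,k}$ vanishes outside a closed interval of length at most $L2^{-j}$;
- no point belongs to more than $L$ of these intervals;
- $\|\phi_{j,k}^{(q)}\|_\infty\le L\,2^{j(q+1/2)}$ for $0\le q\le r+1$.

For $s,M>0$, the Besov ball $B^s_{2,\infty}(M)$ consists of the $h\in\mathbb L^2([0,1])$ with

$$\sum_{k=0}^{2^j-1}\langle h,\psi_{j,k}\rangle^2\le M\,2^{-2js}\qquad(j\ge\eta).\tag{3.1}$$

Our $M$ is the constant written $M^*$ in [2].

## 4. Estimator and results

Let $t_n=(n/z_n)^{1/(2s+2r+1)}\ge1$, and define the integer $j_0$ by $t_n/2<2^{j_0}\le t_n$. The basis requires $j_0\ge\eta$, which is implicit in [2]; if $j_0<\eta$, we replace it by $\eta$. In either case

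$$t_n/2<2^{j_0}\le2^\eta t_n.\tag{4.1}$$

The estimator of [2] is

$$\hat f_\nu^{(r)}=\sum_{k=0}^{2^{j_0}-1}\hat\alpha_k\,\phi_{j_0,k},\qquad \hat\alpha_k=\frac{(-1)^r}{n}\sum_{i=1}^n a_i\,\phi_{j_0,k}^{(r)}(X_i).$$

**Theorem 4.1.** *Under the assumptions of Section 2, if $s>0$ and $f_\nu^{(r)}\in B^s_{2,\infty}(M)$, then*

$$\mathbb E\int_0^1\big(\hat f_\nu^{(r)}(x)-f_\nu^{(r)}(x)\big)^2dx\le C\Big(\frac{z_n}{n}\Big)^{2s/(2s+2r+1)},$$

*where $C$ depends only on $r$, $s$, $M$, $C_*$, $C_0$ and the wavelet basis.*

This contains [2, Theorem 4.1]. It also allows ties, which the joint density hypothesis excludes. For example, one may take $m=1$, $X_1=X_2$, and $X_2,\dots,X_n$ independent.

## 5. Proofs

For a pair $(X,Y)$ with values in $[0,1]^2$, let $Y'$ have the law of $Y$ and be independent of $X$, and write

$$D(G)=\mathbb E\,G(X,Y)-\mathbb E\,G(X,Y').$$

Call a function $G$ on $[0,1]^2$ *regular* if $G$, $\partial_xG$ and $G_{xy}=\partial_y\partial_xG$ exist and are continuous.

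**Proposition 5.1.** *Let $(X,Y)$ be a positive quadrant dependent pair in $[0,1]^2$, where $X$ has a density bounded by $C_*$. Let $K$ be regular and suppose that, for some $\varepsilon>0$,*

$$|K(x,y)|\le\mathbf 1_{\{|x-y|\le\varepsilon\}},\qquad |K_{xy}(x,y)|\le\varepsilon^{-2}.\tag{5.1}$$

*Then, for every $\delta>0$,*

$$|D(K)|\le4\pi C_*\,\delta+4\,\delta^{-2}\operatorname{Cov}(X,Y).$$

**Proof of Proposition 5.1.** Every regular $G$ satisfies

$$G(u,v)=G(u,0)+G(0,v)-G(0,0)+\int_0^1\!\!\int_0^1G_{xy}(x,y)\,\mathbf 1_{\{u>x,\;v>y\}}\,dx\,dy.$$

Take expectations at $(X,Y)$ and at $(X,Y')$, and subtract. The first three terms cancel, leaving Hoeffding's identity

$$D(G)=\iint G_{xy}H,\qquad H(x,y)=\mathbb P(X>x,Y>y)-\mathbb P(X>x)\,\mathbb P(Y>y)\ge0.$$

The choice $G(x,y)=xy$ shows that $\iint H=\operatorname{Cov}(X,Y)$. Therefore

$$|D(G)|\le\|G_{xy}\|_\infty\operatorname{Cov}(X,Y).\tag{5.2}$$

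If $\varepsilon\ge\delta$, the claim follows from (5.2) with $G=K$. If $\varepsilon<\delta$, then

$$|K(x,y)|\le T(x,y):=\frac{2}{1+(x-y)^2/\delta^2}.$$

The function $2/(1+u^2)$ has integral $2\pi$, and its second derivative $4(3u^2-1)/(1+u^2)^3$ is at most $4$ in absolute value. Thus $\mathbb E\,T(X,Y')\le2\pi C_*\delta$, by integrating first in $X$, and $\|T_{xy}\|_\infty\le4\delta^{-2}$. Now (5.2) with $G=T$ gives

$$|D(K)|\le\mathbb E\,T(X,Y)+\mathbb E\,T(X,Y')=2\,\mathbb E\,T(X,Y')+D(T)\le4\pi C_*\delta+4\delta^{-2}\operatorname{Cov}(X,Y).\qquad\square$$

**Proof of Theorem 4.1.** Write $g_k=\phi_{j_0,k}^{(r)}$. By (2.2) and $r$ integrations by parts, whose boundary terms vanish by (2.1),

$$\mathbb E\,\hat\alpha_k=(-1)^r\langle f_\nu,g_k\rangle=\langle f_\nu^{(r)},\phi_{j_0,k}\rangle.$$

Parseval's identity and (3.1) then yield

$$\mathbb E\,\|\hat f_\nu^{(r)}-f_\nu^{(r)}\|_2^2\le\sum_k\operatorname{Var}(\hat\alpha_k)+\frac{M\,2^{-2j_0s}}{1-2^{-2s}}.\tag{5.3}$$

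Put $\varepsilon=L2^{-j_0}$, $\Lambda=L^5\,2^{j_0(2r+1)}$ and

$$K(x,y)=\Lambda^{-1}\sum_k g_k(x)g_k(y).$$

By Section 3, this sum and its mixed derivative have at most $L$ nonzero terms at each point, and none if $|x-y|>\varepsilon$. Hence $|K|\le L^32^{j_0(2r+1)}/\Lambda\le1$ and $|K_{xy}|\le L^32^{j_0(2r+3)}/\Lambda=\varepsilon^{-2}$. So $K$, which is regular because $g_k\in C^1$, satisfies (5.1).

Let $D_{i\ell}$ be the value of $D(K)$ for the pair $(X_i,X_\ell)$, so that $\Lambda D_{i\ell}=\sum_k\operatorname{Cov}(g_k(X_i),g_k(X_\ell))$. We have $|D_{ii}|\le2$ because $|K|\le1$. For $\ell<i$, apply Proposition 5.1 with $\delta=i^{-3/2}$. This gives

$$\sum_k\operatorname{Var}(\hat\alpha_k)=\frac{\Lambda}{n^2}\sum_{i,\ell}a_ia_\ell D_{i\ell}\le\frac{\Lambda}{n^2}\Big(2nz_n+8\sum_{\ell<i}|a_ia_\ell|\big(\pi C_*\,i^{-3/2}+i^3\operatorname{Cov}(X_i,X_\ell)\big)\Big).\tag{5.4}$$

The covariance sum is exactly the one in (2.3), and by the Cauchy–Schwarz inequality

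$$\sum_{\ell<i}|a_ia_\ell|\,i^{-3/2}\le\Big(\sum_{i,\ell}a_i^2a_\ell^2\Big)^{1/2}\Big(\sum_{i\ge2}\frac{i-1}{i^3}\Big)^{1/2}\le nz_n.$$

Therefore

$$\sum_k\operatorname{Var}(\hat\alpha_k)\le(2+8\pi C_*+8C_0)\,L^5\,2^{j_0(2r+1)}\,\frac{z_n}{n}.$$

Since $z_n/n=t_n^{-(2s+2r+1)}$, it follows from (4.1) that both terms on the right of (5.3) are at most a constant times $t_n^{-2s}=(z_n/n)^{2s/(2s+2r+1)}$. $\square$

**Remark 5.2.** Theorem 4.1 remains true if (2.3) is replaced by

$$\sum_{\ell<i}|a_ia_\ell|\operatorname{Cov}(X_i,X_\ell)^{1/3}\le C_0\,nz_n.$$

Indeed, taking $\delta=\operatorname{Cov}(X_i,X_\ell)^{1/3}$, or $\delta\to0$ when the covariance vanishes, gives $|D_{i\ell}|\le4(\pi C_*+1)\operatorname{Cov}(X_i,X_\ell)^{1/3}$. It suffices to insert this in the equality in (5.4).

**Remark 5.3.** The proof also applies to periodized wavelets. The kernel $K$ then vanishes unless $x-y$ is within $\varepsilon$ of $-1$, $0$ or $1$. The majorant $T(x,y-1)+T(x,y)+T(x,y+1)$ gives Proposition 5.1 with its constants tripled, and the remaining steps are the same.
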